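\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\newtheorem{Problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\T}{^\intercal}
\newcommand{\gs}{\gamma_{\mathrm s}}

\title{Nonlinear MinMax Mean-Field Teams with Small Per-Capita Disturbances: A Size-Independent Separation Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies infinite-horizon MinMax control of one leader and $n$ identical nonlinear followers coupled through the mean-field. The dynamics are time-invariant, globally Lipschitz and differentiable at the origin. Disturbances are added to every state coordinate, and the cost is a positive definite quadratic form. For fixed $n$, the best small-signal attenuation level is that of the linearized network. It is shown that this rule fails, in general, if the admissible disturbance energy per follower may not shrink with $n$, and the correct rule is identified. As the per-capita energy tends to zero, the optimal level approaches the larger of two numbers: the level of the linearized network, and the level of one isolated nonlinear follower that faces the energy budget of the entire network. The approximation is uniform in $n\ge2$ on every bounded range of levels, up to an arbitrarily small relative change of that budget. It holds under centralized information, under mean-field sharing, and under intermittent sharing over a disturbed channel, which includes no sharing. Under mean-field sharing, a memoryless strategy built from one single-follower Isaacs equation and one Riccati equation comes arbitrarily close to the best size-independent small-signal level, which no centralized strategy can improve. Two examples illustrate the results.
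\end{abstract}

\section{Introduction}
A controller for a swarm or a sensor network should keep its guarantees when more agents join. Its design should not become harder, and each agent should not need more information. These requirements are well understood for linear agents. Real agents, however, have saturating actuators and nonlinear drift, so one would like to know what a linear design guarantees for them and what should replace it when it falls short.

MinMax control treats the disturbance as an opponent whose energy is either penalized (soft constraint) or bounded (hard constraint)~\cite{basar}. A linear plant leads to a Riccati equation, and a nonlinear plant to an Isaacs equation~\cite{schaft,james,lin}. The two are linked by the linearization principle of van der Schaft~\cite{schaft} (see~\cite{lin} for discrete time): any attenuation level that is strictly achievable for the linearized plant is achievable for the nonlinear plant near its equilibrium.

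Both nonlinear tools meet an obstacle in a large network. First, the dimension of the Isaacs equation grows with the number of followers $n$. Second, the neighborhood provided by the linearization principle shrinks with $n$, because a disturbance of per-capita energy $\rho$ can be concentrated on one follower, which then receives energy $n\rho$. Linearization alone therefore covers only $\rho=O(1/n)$.

For linear dynamics neither obstacle arises. Using the transformation of~\cite{arabneydi}, Baharloo, Arabneydi and Aghdam~\cite{baharloo} reduce the soft-constrained leader-follower problem under mean-field sharing to two Riccati equations whose sizes do not depend on $n$. Other linear robust mean-field problems are solved in~\cite{huang,wang,zaman}, and an $H_\infty$ bound independent of $n$ is obtained for linear consensus dynamics in~\cite{albi}. For nonlinear agents, dissipativity gives scalable sufficient conditions~\cite{arcak}. Exact treatments of nonlinear robust mean-field problems use dynamic programming on spaces of probability measures~\cite{cosso,lauriere} or a stochastic maximum principle~\cite{delarue}. We are not aware of an earlier characterization of the optimal size-independent attenuation level of a nonlinear network by equations of fixed dimension.

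This paper gives such a characterization for a nonlinear, time-invariant version of the model of~\cite{baharloo}, when the per-capita disturbance is small. The disturbances of individual followers need not be small. The opponent can act weakly on many followers, which is a linear problem, or strongly on a few, which is a problem for one nonlinear follower. We show that it gains nothing in the limit by combining the two, even if the followers have little or no knowledge of the mean-field. The splitting of a quadratic-growth functional into such parts goes back to Brezis and Lieb~\cite{brezis}, and it underlies the theory of strong local minima in the calculus of variations~\cite{grabovsky}. Combining a local and a global controller is also an established idea~\cite{teel}. The difficulty here is to carry out the splitting causally, with decentralized information, and with arbitrarily small loss in the level.

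Section~\ref{sec:prob} describes the model and poses two problems, and Section~\ref{sec:main} states their solutions. Section~\ref{sec:ex} works out two examples, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\section{Problem Formulation}\label{sec:prob}
We write $\mathbb N_n=\{1,\ldots,n\}$ and $x_{1:t}=(x_1,\ldots,x_t)$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the $\ell_2$ norm of a sequence. For $\mathbf a=(a^0,a^1,\ldots,a^n)$, let
\[
\bar a:=\frac1n\sum_{i=1}^na^i,\qquad \breve a^i:=a^i-\bar a,\qquad |\mathbf a|_n^2:=|a^0|^2+\frac1n\sum_{i=1}^n|a^i|^2 .
\]

Agent $0$ is the leader and agents $i\in\mathbb N_n$ are the followers. Agent $i$ has state $x^i_t\in\mathbb R^{\ell_x}$, action $u^i_t\in\mathbb R^{\ell_u}$ and disturbance $d^i_t\in\mathbb R^{\ell_x}$. The average $\bar x_t$ is the \emph{mean-field}. For $t\in\mathbb N$,
\begin{equation}\label{eq:dyn}
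x^0_{t+1}=f^0(x^0_t,u^0_t,\bar x_t)+d^0_t,\qquad
x^i_{t+1}=f(x^i_t,u^i_t,\bar x_t,x^0_t)+d^i_t,\quad i\in\mathbb N_n .
\end{equation}
There is no separate stochastic noise. Put $X_t:=(x^0_t,\bar x_t)$ and $U_t:=(u^0_t,\bar u_t)$. The per-step cost is that of~\cite{baharloo}, with symmetric weights:
\begin{align*}
c_t&:=\frac1n\sum_{i=1}^nh(x^i_t,u^i_t)+q(X_t,U_t),\qquad h(x,u):=x\T Qx+u\T Ru,\\
q(X,U)&:=(x^0)\T Q^0x^0+(u^0)\T R^0u^0+(\bar x-x^0)\T F(\bar x-x^0)+\bar x\T P\bar x+\bar u\T H\bar u .
\end{align*}

Three information structures are considered. Under \emph{centralized} information, every action at time $t$ is a function of $\mathbf x_{1:t}$. In the other two,
\[
u^0_t=g^0_t(x^0_{1:t},z_{1:t}),\qquad u^i_t=g^i_t(x^i_{1:t},x^0_{1:t},z_{1:t}),\quad i\in\mathbb N_n .
\]
Under \emph{mean-field sharing} (MFS), $z_t=\bar x_t$. Under \emph{noisy intermittent mean-field sharing} (NIMFS),
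\[
z_t=C_t\bar x_t+v_t,
\]
where $(C_t)$ is a given bounded sequence of matrices and $v_t$ is a further disturbance. Thus $C_t=\mathbf 0$ is an instant without sharing, $C_t=k\mathbf I$ with large $k$ is an accurate transmission, and $C_t\equiv\mathbf 0$ is no sharing at all. In the first two structures we set $v_t=0$. Control laws are arbitrary deterministic functions. They may be discontinuous and may differ among followers.

\subsection{Problem statement}
Define the accumulated cost and the per-capita disturbance energy by
\[
J_T:=\sum_{t=1}^Tc_t,\qquad D_T:=\sum_{t=1}^{T-1}|\mathbf d_t|_n^2+\sum_{t=1}^T|v_t|^2 .
\]
A strategy \emph{attains} $(\gamma,\rho)$, where $\rho\in(0,\infty]$, if from the zero initial state
\begin{equation}\label{eq:attain}
J_T\le\gamma^2D_T\quad\text{for all }T\in\mathbb N\text{ and all disturbances with }D_T\le\rho .
\end{equation}
The \emph{level} $\gamma_n(\rho)\in[0,\infty]$ is the infimum of the $\gamma$ for which some strategy attains $(\gamma,\rho)$.

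\begin{Problem}\label{p1}
Under MFS, find the best size-independent small-signal level $\lim_{\rho\downarrow0}\sup_n\gamma_n(\rho)$, and strategies that approach it and do not depend on $n$.
\end{Problem}

\begin{Problem}\label{p2}
Under each of the three information structures, characterize $\gamma_n(\rho)$ as $\rho\downarrow0$, uniformly in $n$.
\end{Problem}

The paper makes two contributions.
\begin{enumerate}
\item Problem~\ref{p1} is solved by an Isaacs equation in dimension $\ell_x$ and a Riccati equation in dimension $2\ell_x$. The resulting level is optimal even among centralized strategies.
\item Problem~\ref{p2} is separated into two independent problems. One contains the information structure and is linear. The other contains the nonlinearity and has a single agent.
\end{enumerate}
Both results require Assumptions~\ref{a1} and~\ref{a2} below.

\section{Main Results}\label{sec:main}
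\begin{Assumption}\label{a1}
The maps $f^0$ and $f$ do not depend on $n$. They are globally Lipschitz, vanish at the origin, and are differentiable there, with Jacobians $[A^0\ B^0\ S^0]$ and $[A\ B\ S\ E]$, respectively.
\end{Assumption}
As in~\cite{baharloo}, set
\[
\bar A:=\begin{bmatrix}A^0&S^0\\E&A+S\end{bmatrix},\quad
\bar B:=\begin{bmatrix}B^0&\mathbf 0\\\mathbf 0&B\end{bmatrix},\quad
\bar Q:=\begin{bmatrix}Q^0+F&-F\\-F&Q+P+F\end{bmatrix},\quad
\bar R:=\begin{bmatrix}R^0&\mathbf 0\\\mathbf 0&R+H\end{bmatrix}.
\]
\begin{Assumption}\label{a2}
The weights do not depend on $n$, and $Q$, $R$, $\bar Q$ and $\bar R$ are positive definite.
\end{Assumption}
The cost can be written as
\begin{equation}\label{eq:split}
c_t=\frac1n\sum_{i=1}^nh(\breve x^i_t,\breve u^i_t)+X_t\T\bar QX_t+U_t\T\bar RU_t .
\end{equation}
Hence $c_t$ lies between two positive multiples of $|\mathbf x_t|_n^2+|\mathbf u_t|_n^2$, with constants independent of $n$.

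The levels of the following auxiliary systems are defined as in~\eqref{eq:attain}.
\begin{itemize}
\item The \emph{isolated follower} is $x_{t+1}=\phi(x_t,u_t)+d_t$, where $\phi(x,u):=f(x,u,0,0)$. Its cost is $h$, and $u_t$ is a function of $x_{1:t}$. Its level with budget $\beta\in(0,\infty]$ is $\gs(\beta)$.
\item The \emph{linearized network} is~\eqref{eq:dyn} with $f^0$ and $f$ replaced by their linearizations, under the same information structure. Its level with unlimited budget is $\lambda_n$.
\item The linear plants $x_{t+1}=Ax_t+Bu_t+d_t$ with weights $(Q,R)$, and its analogue with data $(\bar A,\bar B,\bar Q,\bar R)$, are controlled from their state histories. Their levels with unlimited budget are $\breve\gamma$ and $\bar\gamma$.
\end{itemize}

We use the following standard facts~\cite[Sec.~3.4]{basar}. For $\gamma>\breve\gamma$, the equation
\begin{equation}\label{eq:ric}
\breve M=Q+A\T\breve M\breve\Delta^{-1}A,\qquad \breve\Delta:=\mathbf I+(BR^{-1}B\T-\gamma^{-2}\mathbf I)\breve M
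\end{equation}
has a solution $\mathbf 0\prec\breve M\prec\gamma^2\mathbf I$, which is the increasing limit of the iterates $M^k$ of~\eqref{eq:ric} from $M^0=\mathbf 0$. The spectral radius of $\breve\Delta^{-1}A$ is less than one. Moreover,
\begin{equation}\label{eq:linisaacs}
x\T\breve Mx=\min_u\max_d\big[h(x,u)-\gamma^2|d|^2+(Ax+Bu+d)\T\breve M(Ax+Bu+d)\big],
\end{equation}
with minimizer $\breve Lx$, where $\breve L:=-R^{-1}B\T\breve M\breve\Delta^{-1}A$. The same relation links $M^{k+1}$ on the left to $M^k$ on the right. For $\gamma>\bar\gamma$, the barred data give in the same way a matrix $\bar M$ and a gain $\bar L$ with blocks $\bar L^{j,k}$, $j,k\in\{1,2\}$.

For the isolated follower, consider the Isaacs equation
\begin{equation}\label{eq:hji}
V(x)=\inf_u\sup_d\big[h(x,u)-\gamma^2|d|^2+V(\phi(x,u)+d)\big].
\end{equation}

\begin{theorem}\label{t1}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and put $\gamma^\ast:=\max\{\bar\gamma,\gs(\infty)\}$.
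\begin{enumerate}
\item Let $\gamma^\ast<\gamma<\gamma_+$. Value iteration from zero converges to a finite solution $V$ of~\eqref{eq:hji}, and the infimum is attained. Let $\kappa(x)$ be any minimizer, and use the MFS strategy
\begin{equation}\label{eq:strategy}
u^0_t=\bar L^{1,1}x^0_t+\bar L^{1,2}\bar x_t,\qquad
u^i_t=\kappa(x^i_t-\bar x_t)+\bar L^{2,1}x^0_t+\bar L^{2,2}\bar x_t .
\end{equation}
There are $\alpha,K>0$, independent of $n$, such that $|\mathbf x_1|_n\le\alpha$ and $\sup_t|\mathbf d_t|_n\le\alpha$ imply
\[
J_T\le\gamma_+^2D_T+K|\mathbf x_1|_n^2\quad\text{for all }T .
\]
If $|\mathbf x_1|_n\le\alpha$ and $\mathbf d=0$, then $|\mathbf x_t|_n$ decays exponentially, uniformly in $n$.
\item If $\gamma<\gamma^\ast$ and $\rho>0$, then for all sufficiently large $n$ no strategy, even a centralized one, attains $(\gamma,\rho)$.
\end{enumerate}
Consequently, $\lim_{\rho\downarrow0}\sup_n\gamma_n(\rho)=\gamma^\ast$ under both MFS and centralized information.
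\end{theorem}
\begin{proof}
See Appendix~\ref{app:t1}.
\end{proof}

For linear followers $\kappa(x)=\breve Lx$, and~\eqref{eq:strategy} has the form found in~\cite{baharloo}. In the nonlinear case the two Riccati equations of~\cite{baharloo} play different roles. The one for the leader and the mean-field survives unchanged. The one for the deviations has to be replaced by the \emph{global} equation~\eqref{eq:hji}, however small the per-capita disturbance is. Part~1 allows persistent disturbances, and it allows a single follower to receive a disturbance of size $\alpha\sqrt n$.

Under NIMFS the followers cannot compute $x^i_t-\bar x_t$, and no structure is assumed of good strategies for the linearized network. The separation holds nevertheless. It also describes the transition from small to large total energy $n\rho$.

\begin{theorem}\label{t2}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and fix one of the three information structures. For every $\varepsilon\in(0,1)$ and $\Lambda<\infty$ there is $\rho_0>0$ such that, for all $n\ge2$ and $\rho\in(0,\rho_0]$:
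\begin{enumerate}
\item if $\gamma_n(\rho)\le\Lambda$, then $\gamma_n(\rho)\ge\max\{\lambda_n,\gs((1-\varepsilon)n\rho)\}-\varepsilon$;
\item if $m:=\max\{\lambda_n,\gs((1+\varepsilon)n\rho)\}\le\Lambda$, then $\gamma_n(\rho)\le m+\varepsilon$.
\end{enumerate}
Under MFS and centralized information, $\lambda_n=\max\{\breve\gamma,\bar\gamma\}$, and $\lambda_n$ may be replaced by $\bar\gamma$ in both maxima.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:t2}.
\end{proof}

Part~2 is proved by a construction. Each follower runs a strategy designed for the linearized network until its own state or action leaves a small ball. It then changes to a strategy for the isolated follower. The change is nearly free, because the cost it creates is, to leading order, a cost that the opponent could also have extracted from the linearized network.

\begin{remark}
Under NIMFS, Theorem~\ref{t2} reduces the problem to $\lambda_n$ but does not evaluate $\lambda_n$. Error-free sharing at only some instants is not among the three structures. Its level is at most that of NIMFS with $C_t=k\mathbf I$ at those instants and $C_t=\mathbf 0$ otherwise, for every $k$, but no equality is claimed.
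\end{remark}

\section{Numerical Examples}\label{sec:ex}
Both examples are scalar and can be evaluated by hand. Take $Q=R=Q^0=R^0=1$, $F=P=H=0$ and $f^0=0$, with MFS and $n\ge2$. Two observations are used.

First, the plant $x_{t+1}=ax_t+u_t+d_t$ has level $\sqrt{1+a^2}$. The law $u=-ax$ attains this value. Conversely,~\eqref{eq:ric} reads $a^2=1-1/\breve M+(\breve M-1)(1-\gamma^{-2})$, and the right side is less than $\gamma^2-1$ when $1\le\breve M<\gamma^2$.

Second, if a system differs from a linear one by a bounded term, then its level with unlimited budget is at least that of the linear one. Indeed, a strategy attaining $(\gamma,\infty)$ gives $\sqrt{J_T}\le\gamma\sqrt{D_T}+K\sqrt T$ on the linear system. Rescaling by a factor $j$ replaces $K$ by $K/j$, and the limit $j\to\infty$ is taken as in the proof of Lemma~\ref{l1}(a).

\textbf{Example 1.} Let $f=3(x-\tanh x)+u+\bar x$. Then $A=0$, $\breve\gamma=1$ and $\bar\gamma=\sqrt2$. The law $u=-3(x-\tanh x)$ and the second observation give $\gs(\infty)=\sqrt{10}$. Therefore
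\[
\sup_{n\ge2}\,\lim_{\rho\downarrow0}\gamma_n(\rho)=\sqrt2,\qquad \lim_{\rho\downarrow0}\,\sup_{n\ge2}\gamma_n(\rho)=\sqrt{10}.
\]
The linear design has $\breve L=0$, and it is destabilized by the impulse $d^1_1=-d^2_1=2$, whose per-capita energy is $8/n$. The mean-field stays at zero, while $3(x-\tanh x)\ge1.5x$ for $x\ge2$. Strategy~\eqref{eq:strategy}, in contrast, tolerates a per-capita disturbance that does not shrink with $n$. Finally, the second observation applied to the network gives $\gamma_n(\infty)\ge\sqrt{17}$. Thus the restriction to small $\rho$ cannot be dropped.

\textbf{Example 2.} Let $f=ax+\operatorname{sat}(u)+0.1\bar x$, with saturation at $\pm1$. For $a=0.9$, linearization predicts $\lambda_n=\sqrt2$. The law $u=0$ and comparison with the uncontrolled plant give $\gs(\infty)=1/(1-a)$, so $\gamma^\ast=10$. For $a=2$, an impulse of size one leaves the isolated follower in $[1,\infty)$ forever, so $\gs(1)=\infty$. Lemma~\ref{l2}(c) then gives $\gamma_n(\rho)\ge\sqrt n/(2K_0)-1$ whenever $n\rho\ge4$, even for centralized strategies, although $\lambda_n=\sqrt{5.41}$.

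\section{Conclusions}\label{sec:con}
A nonlinear leader-follower network with Lipschitz dynamics and additive disturbances was studied. For small per-capita energy, it is as robust as the weaker of two systems: its linearization, and one isolated follower exposed to the whole budget. Under mean-field sharing this gives a design whose complexity and guarantees do not depend on the number of followers, and whose size-independent level cannot be improved by centralization. The proofs use the fact that the disturbance reaches every state coordinate. Disturbances confined to a subspace, and per-capita budgets that are not small, are not covered.

\appendices
\section{Preliminary Lemmas}
Throughout the appendices, $K$ is a constant that may change from line to line. It may depend on the model, on $\sup_t|C_t|$ and on the levels under discussion. It does not depend on $n$, $T$, the budgets, or the small parameters $\eta$ and $r$.

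\begin{lemma}\label{l1}
The following hold for the network and for each auxiliary system.
\begin{enumerate}
\item[(a)] If $(\gamma,k)$ is attainable for every $k\in\mathbb N$, then so is $(\gamma,\infty)$. Hence $\gs(\beta)\uparrow\gs(\infty)$ as $\beta\uparrow\infty$, and the level of a linear system does not depend on the budget.
\item[(b)] Let a strategy attain $(\gamma,(1+\eta\gamma_+)^2\rho)$, where $\gamma_+\ge\gamma(1+\eta\gamma_+)$. Suppose the right side of the dynamics is changed by a term of norm at most $\eta\sqrt{c_t}$ whenever $c_t\le\gamma_+^2\rho$. Then the same strategy attains $(\gamma_+,\rho)$ for the changed system.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $g^k$ attain $(\gamma,k)$. Fix a finite sequence of states starting at zero and, under NIMFS, a sequence of signals $z_t$. Under each $g^k$, this history is produced by exactly one disturbance. If the actions before time $t$ are bounded in $k$, then so is $D_t$. Then~\eqref{eq:attain} applies for large $k$ and bounds the actions at time $t$. By induction, all actions along the history are bounded in $k$. Take the pointwise limit of the control laws along a fixed free ultrafilter on $\mathbb N$. The limit respects the information structure, and $J_T\le\gamma^2D_T$ passes to the limit along each history because the dynamics are continuous. For a linear system, if $g$ attains $(\gamma,\rho)$ then $jg(\cdot/j)$ attains $(\gamma,j^2\rho)$.

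(b) Use induction on $T$. A trajectory of the changed system with $D_T\le\rho$ is a trajectory of the original one, with an energy $D'_T$ satisfying
\[
\sqrt{D_T'}\le\sqrt{D_T}+\eta\sqrt{J_{T-1}}\le(1+\eta\gamma_+)\sqrt{D_T}.
\]
Hence $J_T\le\gamma^2D'_T\le\gamma_+^2D_T$.
\end{proof}

\begin{lemma}\label{l2}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For all budgets, $\max\{\breve\gamma,\bar\gamma\}\le\lambda_n\le\gamma_n(\rho)$ and $\breve\gamma\le\gs(\beta)$.
\item[(b)] Given $\varepsilon$ and $\Lambda$, there is $\beta_0>0$, independent of $n$, such that $\gs(\beta_0)\le\breve\gamma+\varepsilon$, and such that $\gamma_n(\rho)\le\lambda_n+\varepsilon$ whenever $n\rho\le\beta_0$ and $\lambda_n\le\Lambda$.
\item[(c)] There is $K_0$, depending only on the model, with the following property. If the network attains $(\gamma,\rho)$ and $\theta:=K_0(1+\gamma)/\sqrt n<1$, then $\gs((1-\theta)^2n\rho)\le\gamma(1+\theta)/(1-\theta)$.
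\end{enumerate}
\end{lemma}
\begin{proof}
Each agent's state and action have norm at most $K\sqrt{nc_t}$. Given $\eta>0$, the dynamics therefore differ from their linearization by at most $\eta\sqrt{c_t}$ in $|\cdot|_n$, once $nc_t$ is below a threshold independent of $n$. The isolated follower has the same property with $nc_t$ replaced by $h$. Applying Lemma~\ref{l1} in both directions gives (b), together with $\lambda_n\le\gamma_n(\rho)$ and $\breve\gamma\le\gs(\beta)$.

The controller of a linear plant can recover past disturbances from the states, and can thus simulate the linearized network with $v=0$. If all followers receive the same disturbance, then $X_t$ follows the plant $(\bar A,\bar B)$ with the same energy and, by~\eqref{eq:split}, no larger cost. So $\bar\gamma\le\lambda_n$. If instead $d^1=-d^2=d$ and all other disturbances vanish, then $(x^1-x^2)/2$ follows the plant $(A,B)$ with action $(u^1-u^2)/2$ and disturbance $d$. Its energy is $nD_T/2$, and its cost is at most $nJ_T/2$ by~\eqref{eq:split} and convexity. So $\breve\gamma\le\lambda_n$.

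For (c), let the isolated follower simulate the nonlinear network. It copies its own state to follower~$1$, sets all other disturbances to zero, and applies $u^1_t$. By Assumption~\ref{a1} and~\eqref{eq:split}, there is $K_0$ with
\[
|d^1_t-d_t|\le K_0\sqrt{c_t},\qquad \sqrt{h(x^1_t,u^1_t)}\le(\sqrt n+K_0)\sqrt{c_t}.
\]
Let $a^2:=\sum_{t<T}|d_t|^2\le(1-\theta)^2n\rho$, and assume inductively that $D_{T-1}\le\rho$. Then $\sqrt{nD_T}\le a+K_0\sqrt{J_{T-1}}\le a+\theta\sqrt{nD_T}$. Thus $\sqrt{nD_T}\le a/(1-\theta)$ and $D_T\le\rho$. The cost of the isolated follower is at most $(1+\theta)^2nJ_T\le(1+\theta)^2\gamma^2a^2/(1-\theta)^2$.
\end{proof}

Fix $\gamma>\breve\gamma$ and write $M=\breve M$. The \emph{saddle path} from $\xi_1$ is
\[
\xi_{t+1}:=\breve\Delta^{-1}A\xi_t,\qquad \nu_t:=-R^{-1}B\T M\xi_{t+1},\qquad \delta_t:=\gamma^{-2}M\xi_{t+1}.
\]
These sequences have $\ell_2$ norm at most $K|\xi_1|$. By~\eqref{eq:ric}, $\xi_{t+1}=A\xi_t+B\nu_t+\delta_t$ and $M\xi_t=Q\xi_t+A\T M\xi_{t+1}$. If $y,w,b$ are square summable and $y_{t+1}=Ay_t+Bw_t+b_t$, then summing the increments of $\xi_t\T My_t$ gives
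\begin{equation}\label{eq:cross}
\sum_t(\xi_t\T Qy_t+\nu_t\T Rw_t)=\xi_1\T My_1+\gamma^2\sum_t\delta_t\T b_t .
\end{equation}
In particular,
\begin{equation}\label{eq:value}
\sum_th(\xi_t,\nu_t)=\xi_1\T M\xi_1+\gamma^2\|\delta\|^2 .
\end{equation}
The next lemma restarts an arbitrary nonlinear strategy from a small state at the cost predicted by the linear game.

\begin{lemma}\label{l3}
Let $\gamma>\max\{\gamma',\breve\gamma\}$. There is $K_1$, and for each $\eta>0$ there is $r_1>0$, such that the following holds. Suppose the isolated follower attains $(\gamma',\beta)$ for some $\beta\in(0,\infty]$, and let $|\xi_1|\le r_1$. Then it has a strategy under which
\begin{equation}\label{eq:hand}
\sum_{t\le T}h(x_t,u_t)-\gamma^2\sum_{t<T}|d_t|^2\le\xi_1\T M\xi_1+2\xi_1\T M(x_1-\xi_1)+\gamma^2|x_1-\xi_1|^2+\eta|\xi_1|^2
\end{equation}
for all $x_1$, $T$ and $d$ with $a:=\big(|x_1-\xi_1|^2+\sum_{t<T}|d_t|^2\big)^{1/2}\le\sqrt\beta-K_1|\xi_1|$.
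\end{lemma}
\begin{proof}
Let $\pi$ attain $(\gamma',\beta)$. Taking $T=1$ in~\eqref{eq:attain} shows that $\pi_1(0)=0$. Define
\[
y_t:=x_t-\xi_t,\qquad w_t:=\pi_{t+1}(0,y_{1:t}),\qquad u_t:=\nu_t+w_t .
\]
Set $d_t=0$ for $t\ge T$. It suffices to prove~\eqref{eq:hand} with infinite sums. We have
\[
y_{t+1}=\phi(y_t,w_t)+d_t-\delta_t+e_t,\qquad e_t:=\phi(x_t,u_t)-\phi(y_t,w_t)-A\xi_t-B\nu_t,
\]
and $|e_t|\le K|\xi_t|$. So $(0,y_1,y_2,\ldots)$ is a trajectory under $\pi$ whose disturbance has norm at most $a+K_1|\xi_1|\le\sqrt\beta$, for a suitable $K_1$. Therefore
\begin{equation}\label{eq:pi}
\sum_th(y_t,w_t)\le\gamma'^2\big(|y_1|^2+\|d-\delta+e\|^2\big).
\end{equation}
By the triangle inequality, the left side of~\eqref{eq:hand} minus the right side is at most $(\gamma'a+K|\xi_1|)^2-\gamma^2a^2+K|\xi_1|a$. This is nonpositive if $a\ge k|\xi_1|$, for a large constant $k$.

Suppose $a<k|\xi_1|$. Then $\|y\|+\|w\|\le K|\xi_1|$ by~\eqref{eq:pi}. By differentiability, the sequences $e$ and $\phi(y,w)-Ay-Bw$ have norm $o(|\xi_1|)$, uniformly in $\pi$, $\beta$, $T$, $x_1$ and $d$. Expand $h(\xi_t+y_t,\nu_t+w_t)$ and use~\eqref{eq:cross},~\eqref{eq:value} and~\eqref{eq:pi}:
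\[
\sum_th(x_t,u_t)\le\xi_1\T M\xi_1+2\xi_1\T My_1+\gamma^2|y_1|^2
+\gamma^2\Big[\|\delta\|^2+2\sum_t\delta_t\T(d_t-\delta_t)+\|d-\delta\|^2\Big]+o(|\xi_1|^2).
\]
The bracket equals $\|d\|^2$, which proves~\eqref{eq:hand} for small $r_1$.
\end{proof}

\section{Proof of Theorem~\ref{t1}}\label{app:t1}
\emph{Step 1: the Isaacs equation.} The value iterates $V^k$ increase from $V^0=0$. By backward induction, $V^k(x)$ is at most the worst-case value of the left side of~\eqref{eq:hand}, with $T=k$ and $x_1=x$, under any strategy. Apply Lemma~\ref{l3} with $\beta=\infty$ and $\gamma'\in(\gs(\infty),\gamma)$, first with $\xi_1=0$ and then with $\xi_1=x$. The limit $V$ satisfies
\begin{equation}\label{eq:Vup}
x\T Qx\le V(x)\le\gamma^2|x|^2,\qquad V(x)\le x\T Mx+o(|x|^2).
\end{equation}
Let $W^k(y):=\sup_{x'}[V^k(x')-\gamma^2|x'-y|^2]$, and define $W$ from $V$ in the same way. These functions are nonnegative and lower semicontinuous, and $W^k\uparrow W$. Hence $h(x,\cdot)+W^k(\phi(x,\cdot))$ has a minimizer $u^k$, and $|u^k|\le K|x|$. A limit point $u$ of $(u^k)$ satisfies $h(x,u)+W^j(\phi(x,u))\le V(x)$ for every $j$, and thus also with $W$ in place of $W^j$. Monotonicity gives $V(x)\le h(x,u')+W(\phi(x,u'))$ for all $u'$. So~\eqref{eq:hji} holds and the infimum is attained. Every minimizer satisfies $|\kappa(x)|\le K|x|$.

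\emph{Step 2: the derivative of $\kappa$ at zero.} Let $G^k:=\gamma^2M^k(\gamma^2\mathbf I-M^k)^{-1}$, and let $G$ be the limit of $G^k$. Suppose $V(x)\ge x\T M^kx-o(|x|^2)$, which is true for $k=0$. Choosing $x'=\gamma^2(\gamma^2\mathbf I-M^k)^{-1}y$ gives $W(y)\ge y\T G^ky-o(|y|^2)$. With $\kappa=\kappa(x)$, it follows that
\[
V(x)\ge h(x,\kappa)+(Ax+B\kappa)\T G^k(Ax+B\kappa)-o(|x|^2)\ge x\T M^{k+1}x-o(|x|^2).
\]
By induction the first inequality holds for every $k$, and hence with $G$ in place of $G^k$. Completing the square and using~\eqref{eq:linisaacs},
\[
V(x)\ge x\T Mx+(\kappa-\breve Lx)\T(R+B\T GB)(\kappa-\breve Lx)-o(|x|^2).
\]
Comparison with~\eqref{eq:Vup} yields $\kappa(x)=\breve Lx+o(|x|)$.

\emph{Step 3: splitting of the closed loop.} Drop the time index and let $s:=|\mathbf x|_n$. All $o(\cdot)$ terms below refer to $s\to0$ and are uniform in $n$. Suppose $|\psi(x)|\le K|x|$ and $\psi$ is differentiable at zero. Given $\eta$, choose $r$ such that the linearization error of $\psi$ is at most $\eta|x|$ for $|x|\le r$. The error is then at most $\eta|x|+K|x|^2/r$ for all $x$. Since $\sum_i\breve x^i=0$,
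\begin{equation}\label{eq:avg}
\Big|\frac1n\sum_i\psi(\breve x^i)\Big|\le\eta s+Ks^2/r,\qquad\text{and hence}\qquad \frac1n\sum_i\psi(\breve x^i)=o(s).
\end{equation}
Put $\phi^i:=\phi(\breve x^i,\kappa(\breve x^i))$, let $b$ be the second block of $(\bar A+\bar B\bar L)X$, and let $e^i:=f(x^i,u^i,\bar x,x^0)-\phi^i-b$. Given $\eta$, differentiability provides $r$ such that $|e^i|\le\eta(|\breve x^i|+s)$ if $|\breve x^i|\le r$ and $s\le r$. The other followers form a fraction at most $s^2/r^2$, and for them $|e^i|\le Ks$ by the Lipschitz property. Thus $\frac1n\sum_i|e^i|^2=o(s^2)$.

By~\eqref{eq:avg}, the averages of $\phi^i$ and of $\kappa(\breve x^i)$ are $o(s)$. The next states, marked by $+$, and the cost therefore satisfy
\begin{align*}
X^+&=(\bar A+\bar B\bar L)X+(d^0,\bar d)+o(s),\qquad
\breve x^{i,+}=\phi^i+\breve d^i+\zeta^i,\qquad \frac1n\sum_i|\zeta^i|^2=o(s^2),\\
c&=\frac1n\sum_ih(\breve x^i,\kappa(\breve x^i))+X\T(\bar Q+\bar L\T\bar R\bar L)X+o(s^2).
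\end{align*}

\emph{Step 4: dissipation.} Let $\mathcal V:=\frac1n\sum_iV(\breve x^i)+X\T\bar MX$. By~\eqref{eq:Vup}, $s^2/K\le\mathcal V\le Ks^2$. Treat the errors in Step~3 as additional disturbances, and apply~\eqref{eq:hji} and the barred version of~\eqref{eq:linisaacs}. For a fixed $\gamma_1\in(\gamma,\gamma_+)$,
\[
\mathcal V^+-\mathcal V+c\le\gamma^2\big(|\mathbf d|_n+o(s)\big)^2+o(s^2)\le\gamma_1^2|\mathbf d|_n^2+o(s^2).
\]
Since $c\ge s^2/K$, the last term is at most $(1-\gamma_1^2/\gamma_+^2)c$ for $s\le s_0$, with $s_0$ independent of $n$. For $\mathcal W:=(\gamma_+/\gamma_1)^2\mathcal V$ we obtain
\[
\mathcal W^+-\mathcal W+c\le\gamma_+^2|\mathbf d|_n^2\qquad\text{whenever }s\le s_0 .
\]
In particular, $\mathcal W^+\le(1-1/K)\mathcal W+\gamma_+^2|\mathbf d|_n^2$. For small $\alpha$ this keeps $s\le s_0$ at all times, and it gives exponential decay when $\mathbf d=0$. Summing up to time $T$, with $\mathbf d_T$ set to zero, proves part~1.

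\emph{Step 5: optimality.} Suppose $(\gamma,\rho)$ is attained for infinitely many $n$. Lemma~\ref{l2}(a) gives $\bar\gamma\le\gamma$. Lemma~\ref{l2}(c) gives $\gs(\beta)\le\gamma$ for every finite $\beta$, so $\gs(\infty)\le\gamma$ by Lemma~\ref{l1}(a). This proves part~2. The final statement follows because~\eqref{eq:strategy} attains $(\gamma_+,\alpha^2)$ for every $n$. \hfill$\square$

\section{Proof of Theorem~\ref{t2}}\label{app:t2}
Let $\beta:=n\rho$, and take $\beta_0$ from Lemma~\ref{l2}(b). If $\beta\le\beta_0$, both parts follow from Lemma~\ref{l2}(a) and~(b). Assume from now on that $\beta>\beta_0$. Then $n>\beta_0/\rho_0$ is large when $\rho_0$ is small, so part~1 follows from Lemma~\ref{l2}(a) and~(c).

\emph{Step 1: reduction to NIMFS.} Let $\gamma>\max\{\breve\gamma,\bar\gamma\}$. By~\eqref{eq:split} and~\eqref{eq:linisaacs}, strategy~\eqref{eq:strategy} with $\kappa(x)=\breve Lx$ attains $(\gamma,\infty)$ for the linearized network. Together with Lemma~\ref{l2}(a), this proves the last sentence of the theorem.

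Now take $C_t=k\mathbf I$ and replace $\bar x_t$ by $z_t/k$ in this linear strategy. The actions change by at most $K|v_t|/k$. Counting their effect on the states as a disturbance gives $J_T\le(\gamma^2+K/k^2)D_T$. Thus the linear NIMFS level tends to the linear MFS level as $k\to\infty$, uniformly in $n$. Any NIMFS strategy can be run with $v=0$ under MFS or centralized information. It therefore suffices to prove part~2 under NIMFS.

\emph{Step 2: the strategy.} Let $\gamma'$ be the least multiple of $\varepsilon/3$ that exceeds $m$. Put $\gamma:=\gamma'+\varepsilon/3$ and $\gamma_+:=\gamma+\varepsilon/3\le m+\varepsilon$. Since $m\le\Lambda$, only finitely many triples occur, so we may fix one. The isolated follower attains $(\gamma',(1+\varepsilon)\beta)$. Let $g$ attain $(\gamma',\infty)$ for the linearized network.

We choose $\eta\in(0,1)$, then $r$, then $\rho_0\le r^2$, each sufficiently small. The radius $r$ is such that the linearization errors of $f$ and $f^0$ are at most $\eta$ times the norm of the argument when all its blocks have norm at most $r$. For the constants $K$ that occur below, we also require $Kr\le r_1$, with $r_1$ from Lemma~\ref{l3}, and $Kr\le(\sqrt{1+\varepsilon}-1)\sqrt{\beta_0}$.

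The leader always uses $g^0$. Follower $i$ uses $g^i$ before the first time $\tau_i$ at which one of the following occurs.
\begin{itemize}
\item \emph{Type 1:} $|x^i_{\tau_i}|>r$. Then $\tau_i\ge2$. Put $\sigma_i:=\tau_i-1$ and
\[
y^i:=Ax^i_{\sigma_i}+Bu^i_{\sigma_i},\qquad \xi^i:=\gamma^2(\gamma^2\mathbf I-M)^{-1}y^i,\qquad \delta^i_{\sigma_i}:=\xi^i-y^i=\gamma^{-2}M\xi^i .
\]
\item \emph{Type 2:} $|x^i_{\tau_i}|\le r$, but the action proposed by $g^i$ has norm greater than $r$. Put $\sigma_i:=\tau_i$ and $\xi^i:=x^i_{\tau_i}$.
\end{itemize}
In both cases $|\xi^i|\le Kr$. From time $\tau_i$ on, the follower uses the strategy of Lemma~\ref{l3} for the saddle path $(\xi^i_t,\nu^i_t,\delta^i_t)_{t\ge\tau_i}$ that starts at $\xi^i$. This requires only its own information.

Let $I_T:=\{i:\tau_i\le T\}$. We prove by induction on $T$ that $D_T\le\rho$ implies
\begin{equation}\label{eq:ind}
J_T\le\gamma_+^2D_T\qquad\text{and}\qquad |I_T|\le\eta^2n .
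\end{equation}
The case $T=0$ is trivial. Assume~\eqref{eq:ind} for $T-1$, and write $D$, $J$, $I$ for $D_T$, $J_T$, $I_T$. The induction hypothesis and the Lipschitz property give
\begin{equation}\label{eq:apriori}
J_{T-1}+\sum_{t\le T}|\mathbf x_t|_n^2+\frac1n\sum_{i\in I}|\xi^i|^2\le KD .
\end{equation}
For small $\rho_0$, it follows that $|X_t|\le r$ and $|u^0_t|\le r$ for $t<T$. Also, the type~1 followers in $I$ form a fraction at most $K\rho/r^2\le\eta^2/2$ of the population.

\emph{Step 3: a comparison trajectory.} We construct a trajectory of the \emph{linearized} network under $g$, marked by tildes. For $i\notin I$, set $\sigma_i:=T$ and $\tau_i:=T+1$ within this argument. Choose the disturbances recursively so that
\[
\tilde x^0_t=x^0_t,\quad \tilde z_t=z_t\quad(t\le T),\qquad \tilde x^i_t=x^i_t\quad(t\le\sigma_i,\ i\in\mathbb N_n).
\]
This determines $\tilde v_t$ for $t\le T$, $\tilde d^0_t$ for $t<T$, and $\tilde d^i_t$ for $t<\sigma_i$. Call these the \emph{early} disturbances, and let $D^{\mathrm e}$ be their per-capita energy. For $i\in I$ and all $t\ge\sigma_i$, let $\tilde d^i_t:=\delta^i_t$. All other disturbances are zero.

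For $t\le T$, the leader has the same action in both trajectories, and so does each follower with $t<\tau_i$. Each type~2 follower in $I$ has $|\tilde u^i_{\tau_i}|>r$. With $e_t:=|X_t-\tilde X_t|$, the early disturbances, including those of the leader, satisfy
\begin{equation}\label{eq:early}
|\tilde v_t-v_t|\le Ke_t,\qquad |\tilde d^i_t-d^i_t|\le\eta|(x^i_t,u^i_t,X_t)|+Ke_t .
\end{equation}

\emph{Step 4: few followers switch.} A follower whose two states differ at some time $t\le T$ is a type~1 member of $I$ or belongs to $I_{T-1}$. Such followers form a fraction at most $2\eta^2$. By the Cauchy--Schwarz inequality and~\eqref{eq:apriori}, $\sum_{t\le T}e_t^2\le K\eta^2(D+\tilde J_T)$. Combining this with~\eqref{eq:apriori},~\eqref{eq:early} and $\|\delta^i\|\le K|\xi^i|$ gives
\[
\tilde D_\infty\le KD+K\eta^2\tilde J_T<\infty .
\]
Since $\tilde J_T\le\tilde J_\infty\le\gamma'^2\tilde D_\infty$, we obtain for small $\eta$
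\begin{equation}\label{eq:virt}
\tilde J_\infty\le KD,\qquad \sum_{t\le T}e_t^2\le K\eta^2D .
\end{equation}
The first bound shows that the type~2 followers in $I$ form a fraction at most $K\rho/r^2\le\eta^2/2$. Hence $|I|\le\eta^2n$.

\emph{Step 5: the followers that have switched.} For $i\in I$, define
\[
\omega_i:=\sum_{t\ge\tau_i}h(\xi^i_t,\nu^i_t)-\gamma^2\sum_{t\ge\sigma_i}|\delta^i_t|^2 .
\]
Let $\hat d^i_t:=x^i_{t+1}-\phi(x^i_t,u^i_t)$ for $t\ge\tau_i$, and for type~1 let $\hat d^i_{\sigma_i}:=x^i_{\tau_i}-y^i$. Then
\begin{equation}\label{eq:late}
|\hat d^i_t-d^i_t|\le K|X_t|+\eta|(x^i_t,u^i_t)|\,\mathbf 1_{\{t=\tau_i-1\}},\qquad \sigma_i\le t<T .
\end{equation}
Since $\sum_{t<T}|d^i_t|^2\le\beta$ and $\rho\le r^2$, the quantity $a+K_1|\xi^i|$ of Lemma~\ref{l3} is at most $\sqrt\beta+Kr\le\sqrt{(1+\varepsilon)\beta}$. So~\eqref{eq:hand} applies. For type~2 we have $x^i_{\tau_i}=\xi^i$. For type~1 we have $x^i_{\tau_i}-\xi^i=\hat d^i_{\sigma_i}-\delta^i_{\sigma_i}$ and $M\xi^i=\gamma^2\delta^i_{\sigma_i}$, so the two middle terms on the right of~\eqref{eq:hand} add up to $\gamma^2(|\hat d^i_{\sigma_i}|^2-|\delta^i_{\sigma_i}|^2)$. In both cases,~\eqref{eq:value} gives
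\begin{equation}\label{eq:tailup}
\sum_{t=\tau_i}^Th(x^i_t,u^i_t)-\gamma^2\sum_{t=\sigma_i}^{T-1}|\hat d^i_t|^2\le\omega_i+\eta|\xi^i|^2 .
\end{equation}

In the comparison trajectory, for $t\ge\tau_i$, the pair $(\tilde x^i_t-\xi^i_t,\tilde u^i_t-\nu^i_t)$ is square summable and follows the plant $(A,B)$ with disturbance $b_t:=[E\ \ S]\tilde X_t$. Its state at time $\tau_i$ is $b_{\sigma_i}$ for type~1 and zero for type~2. By~\eqref{eq:virt}, $\|b\|\le K\sqrt D$. Convexity of $h$ and~\eqref{eq:cross} now give
\begin{equation}\label{eq:taildown}
\sum_{t\ge\tau_i}h(\tilde x^i_t,\tilde u^i_t)-\gamma^2\sum_{t\ge\sigma_i}|\delta^i_t|^2\ge\omega_i-K|\xi^i|\sqrt D .
\end{equation}
By Step~4 and~\eqref{eq:apriori}, $\frac1n\sum_{i\in I}|\xi^i|\le K\eta\sqrt D$.

\emph{Step 6: comparison of the costs.} Define
\[
\Omega:=\frac1n\sum_{i=1}^n\sum_{t<\tau_i}h(x^i_t,u^i_t)-\gamma^2D^{\mathrm e}+\frac1n\sum_{i\in I}\omega_i,\qquad
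\hat D:=D^{\mathrm e}+\frac1n\sum_{i\in I}\sum_{t=\sigma_i}^{T-1}|\hat d^i_t|^2 .
\]
By~\eqref{eq:apriori}--\eqref{eq:late} and $|I|\le\eta^2n$, we have $\sqrt{\hat D}\le(1+K\eta)\sqrt D$. Summing~\eqref{eq:tailup} over $I$ therefore gives
\begin{equation}\label{eq:true}
J-\gamma^2D\le\Omega+\sum_{t\le T}q(X_t,U_t)+K\eta D .
\end{equation}
For $t>T$, keep only the terms with $i\in I$ in~\eqref{eq:split}. The Cauchy--Schwarz inequality gives $\tilde c_t\ge\frac1n\sum_{i\in I}h(\tilde x^i_t,\tilde u^i_t)-K\eta\tilde c_t$. Summing~\eqref{eq:taildown} over $I$ and using~\eqref{eq:virt}, we obtain
\begin{equation}\label{eq:comp}
0\ge\tilde J_\infty-\gamma^2\tilde D_\infty\ge\Omega+\sum_{t\le T}q(\tilde X_t,\tilde U_t)-K\eta D .
\end{equation}
Up to time $T$, states and actions in the two trajectories differ only for followers in $I$. Hence
\[
\sum_{t\le T}|(X_t,U_t)-(\tilde X_t,\tilde U_t)|^2\le K\eta^2(J+D),
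\]
and the two sums of $q$ differ by at most $K\eta(J+D)$. Combining~\eqref{eq:true} and~\eqref{eq:comp},
\[
J\le\gamma^2D+K\eta(J+D).
\]
Since $K$ does not depend on $\eta$, a small $\eta$ gives $J\le\gamma_+^2D$. This completes the induction~\eqref{eq:ind}. The strategy of Step~2 thus attains $(\gamma_+,\rho)$, and $\gamma_+\le m+\varepsilon$. \hfill$\square$

\end{document}
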